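# THE PRICE OF UNKNOWN ORDERS IN BLIND GRAPH MULTI-FILTER IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blind identification of $M\ge2$ graph filters with a common input is a linear problem when the filter orders are known. We determine what is lost when only an upper bound $Q$ on the orders is available, for noise-free outputs containing $K\ge Q$ distinct frequencies of a known diagonalizable shift. The answer is governed by $r=\min\{M,\lfloor K/(K-Q+1)\rfloor\}$. On every graph, we find the exact maximum number of filter banks that produce the same outputs although each would be identifiable if its orders were given. This number is one if $K\ge2Q-1$ and at least $M$ otherwise. For large $M$ and $Q$ it grows as a power of $MQ$, whose exponent jumps at $K/Q=2,3/2,4/3,\dots$. All these banks can be listed by solving at most $(MQ)^r$ known-order problems, and almost every bank with orders at most $Q$ and total order at most $(M-1)K$ is the unique shortest one in its list. In the worst case, finding a shortest one requires a running-time exponent linear in $r$ under the exponential time hypothesis, and is NP-hard even when $K\ge Q+Q^{1-\varepsilon}$.

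***Index Terms***— blind identification, graph filter, order selection, rational interpolation, computational lower bound

## 1. INTRODUCTION

A linear diffusion on a network can be modeled by a graph filter, that is, a polynomial in the graph shift [3]. The order of the filter measures the duration of the process, which an observer seldom knows. Extending the classical cross-relation method [4], Zhu, Iglesias, Marques, and Segarra [1] showed how to estimate several such filters from their responses to one unknown input. When the orders are known and the filters have no common root, $K\ge L_{\max}+L_{\min}-1$ excited frequencies suffice, where $L_{\max}$ and $L_{\min}$ are the extreme orders. When the orders are unknown, they overestimate them and minimize a weighted $\ell_1$ norm. Their guarantee for that program, and its robust version in [2], rest on a certificate that depends on the instance. These results leave open how ambiguous the unknown-order problem is, and when any efficient method can solve it.

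The closest earlier results concern rational interpolation. For two filters, the Euclidean algorithm finds the solutions of smallest total degree [5, 6], and this is used to reconstruct rational functions of unknown degrees [7]. For more filters, Olesh and Storjohann [8] bounded the number of generators of the solutions that obey *prescribed* degree bounds. Guerrini, Lebreton, and Zappatore [9] proved uniqueness for generic data, again with prescribed bounds. The difficulty addressed here is that there are $Q^M$ possible lists of orders, and many of them may fit the same data.

**Contributions and paper outline.** We consider noise-free outputs, a diagonalizable shift, and a common bound $Q\le K$ on the orders. Our main result is an exact formula, valid on every graph, for the largest number of competing banks (Proposition 2). It rests on the fact that the largest order and the orders of $r-1$ suitably chosen filters determine such a bank. This fact also yields a listing algorithm (Proposition 1). Choosing the shortest bank in the list is correct for almost all coefficients when the total order is at most $(M-1)K$ (Proposition 3), a condition that costs at most one frequency more than known orders do. The algorithm takes polynomial time when $K\ge(1+\varepsilon)Q$ for a fixed $\varepsilon>0$. Proposition 4 shows, under standard complexity assumptions, that neither this range nor the exponent can be improved much in the worst case. Section 2 fixes the notation, Section 3 contains the results and proofs, Section 4 evaluates the formula in an example, and Section 5 concludes.

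## 2. PRELIMINARIES

**Filter banks and their outputs.** Let $\mathbf S\in\mathbb R^{N\times N}$ be diagonalizable and let $M\ge2$. A *bank* is a vector $p\in\mathbb R[z]^M$. We write $\operatorname{ord}p_i=\deg p_i+1$, with $\operatorname{ord}0=0$. The *total order* of $p$ is $\sum_i\operatorname{ord}p_i$, and "shortest" refers to this quantity. We observe

$$\mathbf y^{(i)}=p_i(\mathbf S)\mathbf x,\qquad i=1,\dots,M, \tag{1}$$

where $\mathbf x\in\mathbb R^N$ is unknown. Let $\lambda_1,\dots,\lambda_K$ be the distinct eigenvalues, or frequencies, at which some output has a nonzero component. Components of $\mathbf x$ at other eigenvalues do not affect (1), and we discard them. If the $p_i$ have no common root, $K$ is the quantity $|\Omega|$ of [1].

Let $\chi(z)=\prod_n(z-\lambda_n)$ and $R=\mathbb R[z]/(\chi)$. Elements of $R$ are represented by polynomials of order at most $K$. Such an element is a *unit* if it vanishes at no $\lambda_n$. We write $\mathbb N=\{0,1,\dots\}$ and $|s|=\sum_i s_i$.

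**Cross relations.** The method of [1] looks for banks $q$ satisfying

$$q_j(\mathbf S)\mathbf y^{(i)}=q_i(\mathbf S)\mathbf y^{(j)}\qquad\text{for all }i,j. \tag{2}$$

These relations say that $q(\lambda_n)$ is a multiple of the nonzero vector $p(\lambda_n)$ for every $n$. Equivalently,

$$q\equiv wp\pmod\chi\qquad\text{for some }w\in R. \tag{3}$$

We call $q$ an *explanation* if some input $\mathbf x'$ gives $\mathbf y^{(i)}=q_i(\mathbf S)\mathbf x'$ for all $i$. This happens exactly when (3) holds with a unit $w$. Indeed, an explanation satisfies (2) and has $q(\lambda_n)\ne0$ for all $n$, and conversely one can take $\mathbf x'=w^{-1}(\mathbf S)\mathbf x$.

Let $W(q)$ be the space of solutions $u$ of (2) with $\operatorname{ord}u_i\le\operatorname{ord}q_i$ for all $i$. An explanation $q$ is identifiable from its orders, in the sense of [1], when $\dim W(q)=1$.

## 3. JOINT ESTIMATION WITH UNKNOWN ORDERS

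Fix a bound $1\le Q\le K$. Larger bounds add nothing, since a bank with $L_{\max}>K$ is never identifiable [1, Prop. 3]. A *candidate* is an explanation $q$ with $1\le\operatorname{ord}q_i\le Q$ for all $i$ and $\dim W(q)=1$. Candidates are counted up to a scalar. Thus, a candidate is a bank that could have generated the data, and that the known-order method would return if it were told that bank's orders. The filters of a candidate have no common root, since removing a common factor would give another element of $W(q)$.

**Problem 1** *Given $\mathbf S$, the outputs (1), and $Q$, list the candidates and select a shortest one.*

Throughout, we use

$$r=\min\Big\{M,\Big\lfloor\frac{K}{K-Q+1}\Big\rfloor\Big\},\qquad e_k=kQ-(k-1)K. \tag{4}$$

### 3.1. Listing the candidates

For $0\le\ell\le Q$, let $V_\ell$ be the space of solutions of (2) whose entries all have order at most $\ell$. Put $d_\ell=\dim V_\ell$ and, for $\ell\ge1$, $k_\ell=d_\ell-d_{\ell-1}$. The first lemma is essentially the rank bound of [8]. We prove it with a minimal basis [10].

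**Lemma 1** *Suppose that $V_Q\ne0$ and let $k=k_Q$. Then $k_1\le\dots\le k_Q\le r$ and $d_Q\le e_k$. The span of $V_\ell$ over the field $\mathbb R(z)$ has dimension $k_\ell$.*

**Proof:** The coefficient vectors of $z^{\ell-1}$ of the elements of $V_\ell$ form a space $C_\ell\subseteq\mathbb R^M$ of dimension $k_\ell$. Multiplication by $z$ shows that $C_\ell\subseteq C_{\ell+1}$. Choose $b_1,\dots,b_k\in V_Q$, of degrees $\delta_1,\dots,\delta_k$, such that for every $\ell$ the leading coefficient vectors of those with $\delta_a<\ell$ form a basis of $C_\ell$. Cancelling leading terms shows that every element of $V_\ell$ is a polynomial combination of these $k_\ell$ vectors.

The leading coefficient vectors are independent, so some $k\times k$ minor of $[b_1,\dots,b_k]$ is nonzero and has degree $\sum_a\delta_a$. This proves the statement about spans. By (3), the matrix has rank at most one at each $\lambda_n$, so the minor is divisible by $\chi^{k-1}$. Hence $\sum_a\delta_a\ge(k-1)K$, and

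$$k\le d_Q=\sum_{a=1}^k(Q-\delta_a)\le e_k.$$

The inequality $k\le e_k$ reads $k(K-Q+1)\le K$. Since also $k\le M$, we get $k\le r$. □

The next lemma shows that most order constraints are redundant. Its proof uses the exchange argument familiar from valuated matroids [11].

**Lemma 2** *Let $q\in V_Q$ have nonzero entries and largest order $\ell$. There is a set $J$ of $k_\ell-1$ indices such that*

$$W(q)=\{u\in V_\ell:\ \operatorname{ord}u_i\le\operatorname{ord}q_i\text{ for all }i\in J\}. \tag{5}$$

**Proof:** Let the columns of $\mathbf B$ be a basis of the $\mathbb R(z)$-span of $V_\ell$. The degree of a rational function is that of its numerator minus that of its denominator, with $\deg0=-\infty$. Among the sets $I$ of $k_\ell$ rows, choose one maximizing

$$\phi(I)=\deg\det\mathbf B_I-\sum_{i\in I}\deg q_i .$$

By Cramer's rule, every $u\in V_\ell$ satisfies $u_j=\sum_{i\in I}c_{ji}u_i$ for $j\notin I$, where $c_{ji}=\pm\det\mathbf B_{I-i+j}/\det\mathbf B_I$. Maximality gives

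$$\deg c_{ji}+\deg q_i-\deg q_j=\phi(I-i+j)-\phi(I)\le0. \tag{6}$$

Thus, for any maximizer $I$, the inequalities $\deg u_i\le\deg q_i$ for $i\in I$ imply all the others.

Take $j$ with $\operatorname{ord}q_j=\ell$. If $j\notin I$, the identity $q_j=\sum_ic_{ji}q_i$ forces equality in (6) for some $i$, and $I-i+j$ is also a maximizer. We may therefore assume that $j\in I$. The constraint at $j$ holds throughout $V_\ell$, so $J=I\setminus\{j\}$ satisfies (5). □

**Proposition 1** *All candidates can be listed by solving (2) for at most $\binom M{r-1}Q^r$ choices of orders. For rational $\mathbf S$ and outputs of total bit length $\eta$, Problem 1 is solvable in time $\eta^{O(r)}$.*

**Proof:** Choose $\ell\le Q$, a set $J$ of $r-1$ indices, and an order in $\{1,\dots,\ell\}$ for each index in $J$. Assign order $\ell$ to the other filters and solve (2) under these bounds. Keep the solution if it is unique up to scale, has nonzero entries, and is an explanation. The last test is a linear system in $\mathbf x'$.

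Every bank kept is a candidate. By Lemmas 1 and 2 every candidate is kept, since enlarging $J$ preserves (5). Finally, $K$ is the least degree of a nonzero polynomial in $\mathbf S$ that annihilates all outputs, so only rational linear algebra is needed. □

If $K\ge(1+\varepsilon)Q$, then $r\le1+1/\varepsilon$. For fixed $\varepsilon$ the running time is therefore polynomial, however many filters there are.

### 3.2. The exact number of candidates

Let $F_k(d)$ be the number of $s\in\mathbb N^M$ with $|s|=d-1$ and fewer than $k$ nonzero entries. Thus $F_k(d)=0$ for $d\le0$, $F_k(1)=1$, and

$$F_k(d)=\sum_{j=1}^{k-1}\binom Mj\binom{d-2}{j-1}\quad\text{for }d\ge2.$$

Define $G_k(d)=F_k(d)+F_k(d-k)+F_k(d-2k)+\cdots$.

**Proposition 2** *Fix a real diagonalizable $\mathbf S$, a set of $K$ of its distinct eigenvalues closed under conjugation, $M\ge2$, and $1\le Q\le K$. Over all outputs (1) containing exactly these frequencies, the maximum number of candidates is*

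$$\max_{1\le k\le r}G_k(e_k). \tag{7}$$

The upper bound needs a counting inequality.

**Lemma 3** *If $1\le j\le k\le M$, then $F_j(d)\le G_k(d)-G_k(d-j)$ for every $d$. In particular, $G_k$ is nondecreasing.*

**Proof:** For $j=k$ there is equality, so let $j<k$. Consider

$$\Phi_k(\xi)=\sum_dF_k(d)\xi^{d-1}=\sum_{i<k}\binom Mi\Big(\frac{\xi}{1-\xi}\Big)^i .$$

Then $H_k=(1-\xi)^{k-1}\Phi_k$ is a polynomial of degree less than $k$. Every $s$ with $|s|<k$ has fewer than $k$ nonzero entries, so $\Phi_k\equiv(1-\xi)^{-M}\pmod{\xi^k}$. Hence $H_k$ is a truncation of $(1-\xi)^{k-1-M}$ and has nonnegative coefficients. So does

$$P=(1-\xi)^{j-1}\frac{1-\xi^j}{1-\xi^k}\,\Phi_k=\frac{(1+\xi+\dots+\xi^{j-1})H_k}{(1-\xi^k)(1-\xi)^{k-1-j}}.$$

Moreover, $P\equiv(1-\xi)^{j-1-M}\equiv H_j\pmod{\xi^j}$ and $\deg H_j<j$. Therefore $P-H_j$ has nonnegative coefficients, and so does $(P-H_j)/(1-\xi)^{j-1}$. The coefficient of $\xi^{d-1}$ in the last series is $G_k(d)-G_k(d-j)-F_j(d)$. □

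The construction uses a variant of Mahler's perfect systems [12]. For $g\in R^k$ and $\sigma\in\mathbb N^k$, let $\mathbf T_\sigma(g)$ be the $|\sigma|\times K$ matrix with rows

$$\big(\lambda_n^t\,g_a(\lambda_n)\big)_{n=1}^K,\qquad 1\le a\le k,\quad 0\le t<\sigma_a .$$

Call $g$ *perfect* if all maximal minors of $\mathbf T_\sigma(g)$ are nonzero whenever $1\le|\sigma|\le K$.

By Lagrange interpolation, the coefficient of $z^{K-1}$ in $h\in R$ is $\sum_nh(\lambda_n)/\chi'(\lambda_n)$. Apply this successively to $wg_a,zwg_a,\dots$, with products taken in $R$. It shows that $\operatorname{ord}(wg_a)\le K-\sigma_a$ for all $a$ if and only if $\mathbf T_\sigma(g)$ annihilates the vector $(w(\lambda_n)/\chi'(\lambda_n))_n$. The cases $|\sigma|=K$ and $|\sigma|=K-1$ give two properties of a perfect $g$:

- **(P1)** Every nonzero $w\in R$ satisfies $\sum_a\operatorname{ord}(wg_a)\ge(k-1)K+1$.
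- **(P2)** If $L_a\le K$ and $\sum_aL_a=(k-1)K+1$, then the $w\in R$ with $\operatorname{ord}(wg_a)\le L_a$ for all $a$ form a line spanned by a unit.

**Lemma 4** *Let $\mathbf A\in\mathbb R^{M\times k}$. For almost every $f\in R^k$, the tuple $\mathbf A_If$ is perfect for every invertible $k\times k$ row submatrix $\mathbf A_I$. If the entries of $\mathbf A$ and the $\lambda_n$ are integers, such an $f$, with integer values $f_a(\lambda_n)$, can be computed in polynomial time.*

**Proof:** Each relevant minor is a polynomial in the values $f_a(\lambda_n)$. These values are an invertible complex linear transform of the coefficients of $f$. It therefore suffices to show that the minor does not vanish identically. Substitute $f_a(\lambda_n)=\theta^{an}$, with $\theta$ an indeterminate. Then $g=\mathbf A_If$ satisfies $g_a(\lambda_n)=\gamma_a(\theta^n)$ for linearly independent polynomials $\gamma_a$.

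Order the indices so that $\sigma_1\ge\dots\ge\sigma_k$. Subtracting a multiple of $\gamma_a$ from $\gamma_b$, with $a<b$, amounts to row operations that preserve the minor. We may thus assume that the $\gamma_a$ have distinct degrees.

Expand the minor along its $k$ row blocks. There is one term for each partition of its columns into sets $E_a$ of sizes $\sigma_a$. That term is, up to sign, a product of nonzero Vandermonde determinants times $\prod_a\prod_{n\in E_a}\gamma_a(\theta^n)$. Its degree in $\theta$ is $\sum_a(\deg\gamma_a)\sum_{n\in E_a}n$. This is maximized by exactly one partition, which assigns larger column indices to larger degrees. Hence the minor is a nonzero polynomial in $\theta$.

In the integer case, let $H\ge1$ bound the absolute values of the $\lambda_n$ and of the entries of $\mathbf A$. Each minor has integer coefficients bounded by $K!(kH^K)^K$. By Cauchy's root bound, $\theta=2+K!(kH^K)^K$ is a root of none of them. The numbers $\theta^{an}$ have polynomial bit length. □

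**Proof of Proposition 2:** *Upper bound.* We may assume that $V_Q\neq0$. Let $q$ be a candidate with largest order $\ell$, and take $J$ from Lemma 2. Starting from $U_0=V_\ell$, define $U_i$ for $i=1,\dots,M$ by imposing $\operatorname{ord}u_i\le\operatorname{ord}q_i$ on $U_{i-1}$ if $i\in J$, and by $U_i=U_{i-1}$ otherwise. Then $U_M=W(q)$ is a line. The vector with entries $s_i=\dim U_{i-1}-\dim U_i$ thus has $|s|=d_\ell-1$ and fewer than $k_\ell$ nonzero entries.

The pair $(\ell,s)$ determines $q$ up to scale. Indeed, $U_i$ is one of the nested spaces $\{u\in U_{i-1}:\operatorname{ord}u_i\le t\}$, so it is determined by $U_{i-1}$ and its dimension. With $k=k_Q$, Lemmas 1 and 3 now bound the number of candidates by

$$\sum_{\ell:\,k_\ell\ge1}F_{k_\ell}(d_\ell)\le\sum_{\ell=1}^Q\big(G_k(d_\ell)-G_k(d_{\ell-1})\big)=G_k(d_Q)\le G_k(e_k).$$

*Construction.* Fix $k\le r$ and an $M\times k$ matrix $\mathbf A$ whose $k\times k$ minors are all nonzero. Take $f$ from Lemma 4, let $p=\mathbf Af$, and let $\mathbf x$ excite exactly the given frequencies. Since the $p_i$ are units, the outputs contain all of them.

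Consider $1\le\ell\le Q$ and $s\in\mathbb N^M$ with fewer than $k$ nonzero entries and $|s|=e_k-k(Q-\ell)-1$. Put $L_i=\ell-s_i$. Every $k$-set $I$ containing the support of $s$ satisfies

$$\sum_{i\in I}L_i=(k-1)K+1. \tag{8}$$

Every index belongs to such a set, so in particular $L_i\ge1$ for all $i$. Apply (P2) to one such $I$, obtaining a unit $w$, and let $q=wp\bmod\chi$.

Each $q_j$ with $j\notin I$ is a constant linear combination of the $q_i$ with $i\in I$. It therefore has order at most $\ell=L_j$. By (P1) and (8), applied to all the sets $I$, we get $\operatorname{ord}q_j=L_j$ for every $j$. By (P2), $\dim W(q)=1$. Hence $q$ is a candidate.

Its orders determine $\ell=\max_jL_j$ and $s$. We have therefore constructed $\sum_{\ell=1}^QF_k(e_k-k(Q-\ell))=G_k(e_k)$ different candidates. □

Formula (7) depends on the graph only through $K$. To see its growth, fix $k\ge2$ and let $M,Q\to\infty$, with $K/Q$ tending to a limit strictly between $(k+1)/k$ and $k/(k-1)$. Then $r=k$ eventually, $e_k$ is of order $Q$, and (7) equals

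$$(1+o(1))\,\frac{(Me_k)^{k-1}}{k!\,(k-1)!}. \tag{9}$$

The first jump already limits any improvement of [1]. If $Q\le K\le2Q-2$, the construction with $k=2$ gives at least $M\lfloor(2Q-K)/2\rfloor$ banks with identical outputs. By (8), each has $K=L_{\max}+L_{\min}-1$, so *each satisfies the sufficient conditions of* [1, Prop. 2]. An estimator that is not given the orders can return only one of them.

If instead $K\ge2Q-1$, the $\ell_1$ program of [1] succeeds with steep enough weights. Let $p$ have orders at most $Q$, no common root, and $p_1(0)=1$. Let $\|\cdot\|$ be the $\ell_1$ norm with weight $\tau^l$ on the coefficients of $z^l$. The program minimizes $\|q\|$ over $q\in V_Q$ with $q_1(0)=1$. Each $p_iq_j-p_jq_i$ has degree less than $K$ and therefore vanishes, so $q=(1+\gamma)p$ for a polynomial $\gamma$ with $\gamma(0)=0$. Write $p=\mathbf cz^{L-1}+\bar p$, where $L=L_{\max}$ and $\bar p$ has lower degree. Since $\gamma\mathbf cz^{L-1}$ and $p$ share no monomials,

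$$\|q\|\ge\|p\|+\|\gamma\|\big(\|\mathbf cz^{L-1}\|-\|\bar p\|\big).$$

For $\tau$ large enough, depending on $p$, the true bank is the unique minimizer.

### 3.3. Selecting the shortest candidate

The regularizer in [1] is meant to favor short filters. We first show that the exact version of this preference is right for almost all coefficients, nearly down to the known-order limit.

**Proposition 3** *Fix a real diagonalizable $\mathbf S$, an input exciting $K\ge2$ distinct frequencies, and orders $1\le L_i\le K$. For almost every bank $p$ with these orders:*

*i) If $\sum_iL_i\le(M-1)K$, then $p$ is, up to scale, the only explanation of total order at most $\sum_iL_i$. It is the unique shortest candidate whenever $L_{\max}\le Q\le K$.*

*ii) If $\sum_iL_i>(M-1)K$, there is another explanation with orders at most $K$ and no larger total order.*

**Proof:** We may assume that the $p_i$ are pairwise coprime units. In case ii), some $L_j$ is at least 2, since $M\le(M-1)K$. The nonconstant unit $w=p_j^{-1}$ gives an explanation with $q_j=1$. Its total order is at most $(M-1)K+1$.

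Consider case i). Reduction modulo $\chi$ shortens any explanation that it changes. It therefore suffices to consider $q=wp\bmod\chi$, where $w$ is a monic unit of degree $\beta$ with $1\le\beta<K$. Put $\sigma_i=K-L_i$ and $\sigma_i'=K-\operatorname{ord}q_i$. We have $|\sigma|\ge K$, and we must show that $|\sigma'|<|\sigma|$ for all such $w$, outside a null set of banks.

Run the Euclidean algorithm on $\rho_0=\chi$ and $\rho_1=w$ with monic remainders:

$$\rho_{b-1}=a_b\rho_b+c_b\rho_{b+1}\quad(1\le b\le D),\qquad\rho_D=1,\quad\rho_{D+1}=0. \tag{10}$$

Here $c_1,\dots,c_{D-1}$ are nonzero scalars, and the $a_b$ are monic of degrees $m_b\ge1$. We have $\sum_bm_b=K$ and $\beta=K-m_1$. Call $((m_b),\sigma')$ the *type* of $(w,p)$. There are finitely many types, and the pairs of each type form a semialgebraic set.

*Step 1: the $w$ with given $(m_b)$ form a set of dimension at most $D-1$.* It suffices to show that each choice of $(c_b)$ allows only finitely many $(a_b)$. We use a compactness argument like those for inverse eigenvalue problems [13]. Unwinding (10) expresses $\chi$ as $\prod_ba_b$ plus a fixed linear combination of products over proper subsets of the $a_b$.

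If this equation had infinitely many complex monic solutions, they would form an unbounded algebraic set. Along an unbounded sequence of solutions, let $T\to\infty$ be the largest modulus of a root of any $a_b$. After passing to a subsequence, the polynomials $T^{-m_b}a_b(Tz)$ converge, and one limit has a root of modulus one. Rescaling the equation shows that the product of the limits is $z^K$, a contradiction.

*Step 2: the banks compatible with a given $w$.* The extended Euclidean algorithm gives polynomials $u_b$ with $u_1=1$, $\deg u_b=m_1+\dots+m_{b-1}$, and $wu_b\equiv\rho_b\pmod\chi$. As in [5], consider the basis of $R$ whose $b$th block is $\{z^tu_b:0\le t<m_b\}$. The degrees of its elements take each value $0,\dots,K-1$ once, increasing from block to block. The degrees of their images $z^t\rho_b$ under multiplication by $w$ also take each value once, decreasing from block to block.

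It follows that

$$E_i=\{g\in R:\ \operatorname{ord}g\le L_i,\ \operatorname{ord}(wg)\le K-\sigma_i'\},$$

which contains $p_i$, is spanned by the basis elements that pass both tests. If $\epsilon_i$ basis elements fail both, then

$$\dim E_i=L_i-\sigma_i'+\epsilon_i. \tag{11}$$

Suppose that an element of block $b$ fails both tests. Then all later blocks fail the first, and all earlier blocks fail the second. So $E_i$ lies in the span of block $b$. Since $p_i\ne0$, this block $b=b(i)$ is unique, $\epsilon_i\le m_b-1$, and $u_b$ divides $p_i$. The numbers $\epsilon_i$ and $b(i)$ depend only on the type.

Since the $p_i$ are pairwise coprime, each $b\ge2$ equals $b(i)$ for at most one $i$. Let $I$ be the set of $i$ with $\epsilon_i>0$ and $b(i)=1$. For $i\in I$ we have $\deg p_i<m_1$, so $q_i=wp_i$ without reduction and $\sigma_i'=\sigma_i-\beta$.

*Step 3: counting dimensions.* If a type occurs for a set of banks of positive measure, then $\sum_iL_i\le D-1+\sum_i\dim E_i$. Use $\dim E_i\le L_i$ for $i\in I$, and (11) for the other indices. This gives

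$$\sum_{i\notin I}\sigma_i'\le D-1+\sum_{b\ge2}(m_b-1)=\beta,\qquad\text{so}\qquad|\sigma'|\le\beta+\sum_{i\in I}(\sigma_i-\beta).$$

If $I$ has at most one element, the last bound is at most $K-1$. Otherwise it is at most $|\sigma|-\beta$. In both cases $|\sigma'|<|\sigma|$, as required.

Finally, if $u\in W(p)$, then $p+tu$ is an explanation of no larger total order for small $t$. Hence $u$ is a multiple of $p$, and $p$ is a candidate. □

Even with known orders, identifiability requires $\sum_iL_i\le(M-1)K+1$ [2, Sec. III-A]. So if $K$ frequencies can identify some bank with given orders, any $K+1$ frequencies identify almost every bank with those orders, without knowledge of them.

The computational cost can be much larger. Fix any family of integer shifts $\mathbf S_K$ of size $K\times K$, constructible in time polynomial in $K$, with $K$ distinct integer eigenvalues. One example is the Laplacian of the transitive tournament, which is triangular with diagonal $0,\dots,K-1$. An undirected example is the Laplacian of the connected antiregular graph [14].

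We use two standard facts about Subset Sum with $\nu$ positive integers. It is NP-hard. Also, under the exponential time hypothesis (ETH), there is $c_0>0$ such that instances with $O(\nu)$-bit integers cannot be solved in time $O(2^{c_0\nu})$. The latter follows from the sparsification lemma [15] and the usual reduction from 3-SAT.

**Proposition 4** *Consider deciding, given $Q$, an integer $T$, and rational outputs on $\mathbf S_K$ containing all $K$ frequencies, whether some candidate has total order at most $T$.*

*i) For every fixed $0<\varepsilon<1$, this is NP-hard on instances with $K\ge Q+Q^{1-\varepsilon}$.*

*ii) Under ETH there is $c>0$ such that, for every sufficiently large fixed $k$, instances with $r=k$ and bit length $\eta$ cannot be solved in time $O(\eta^{ck})$.*

**Proof:** We pass from Subset Sum to $k$-SUM (cf. [16]), and then to linear dependence by the embedding of [17, 18]. The last step realizes dependence as a drop in filter orders.

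Take positive integers $\alpha_1,\dots,\alpha_\nu$, a positive target $\alpha_0$, and $2\le k\le\nu$. Split the integers into $k$ nonempty groups of size at most $\lceil\nu/k\rceil$, and let $\Gamma=(k+1)\sum_{j=0}^\nu\alpha_j$. For each distinct subset sum $a$ of group $g$, form

$$t=k\big(a+\Gamma(k+1)^g\big)-\alpha_0-\Gamma\sum_{h=1}^k(k+1)^h .$$

This gives distinct integers $t_1,\dots,t_M$, with $2k\le M\le k2^{\lceil\nu/k\rceil}$. By the size of $\Gamma$ and uniqueness of expansions in base $k+1$, a $k$-set of them sums to zero exactly when it takes one number from each group and the corresponding $a$'s sum to $\alpha_0$.

Let $\mathbf A$ have rows $(1,t_i,\dots,t_i^{k-2},t_i^k)$. Any $k-1$ rows are independent, and any $k+1$ rows have rank $k$. A $k$-set $Z$ of rows is dependent exactly when $\prod_{i\in Z}(z-t_i)$ has no $z^{k-1}$ term, that is, when $\sum_{i\in Z}t_i=0$. Call an independent $k$-set of rows a *basis*.

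For an integer $m\ge1$, set

$$K=km,\qquad Q=K-m+1,\qquad T=MQ-k .$$

Then $r=k$ and $kQ-(k-1)=(k-1)K+1$. Take $p=\mathbf Af$ with $f$ computed by Lemma 4, and let $\mathbf x$ be the sum of $K$ independent rational eigenvectors of $\mathbf S_K$. The outputs are computed in time polynomial in $M$, $m$, and the length of the Subset Sum instance, with an exponent independent of $k$.

Let $q\in V_Q$ be nonzero, and put $s_i=Q-\operatorname{ord}q_i\ge0$. By (P1),

$$\sum_{i\in I}s_i\le k-1\qquad\text{for every basis }I. \tag{12}$$

Suppose that $q$ has total order at most $T$, so that $|s|\ge k$. By (12), the support $Z$ of $s$ neither contains a basis nor is contained in one. Hence $Z$ is a dependent $k$-set. Each of its $(k-1)$-subsets extends to a basis, so (12) also gives $s_i=1$ on $Z$.

Conversely, let $Z$ be a dependent $k$-set. Extend a $(k-1)$-subset $J\subset Z$ to a basis $J\cup\{j\}$. Apply (P2) with orders $Q-1$ on $J$ and $Q$ at $j$. This gives a unit $w$, unique up to scale. The entries of $q=wp\bmod\chi$ are constant combinations of those in the basis, so $q\in V_Q$. The entry in $Z\setminus J$ is a combination of those in $J$, so its order is at most $Q-1$. Thus $|s|\ge k$, and by the preceding paragraph $s$ is the indicator of $Z$. Since $Q\ge2$ and $w$ is unique, $q$ is a candidate of total order $T$.

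Candidates of total order at most $T$ therefore correspond bijectively to zero-sum $k$-sets.

For i), take $k=\nu$ and $m=(2k)^{\lceil1/\varepsilon\rceil}$. The reduction is polynomial, and

$$Q^{1-\varepsilon}\le km^{1-\varepsilon}\le m/2\le m-1=K-Q .$$

For ii), fix $k$ and take $m=\nu$. For large $\nu$, the construction time and $\eta$ are at most $2^{C\nu/k}$, with $C$ independent of $k$. Let $c=c_0/(2C)$ and $k\ge1/c$. An $O(\eta^{ck})$ algorithm would solve Subset Sum in time $O(2^{c_0\nu/2})$, contradicting ETH. □

Under ETH, Propositions 1 and 4 thus place the optimal exponent at $\Theta(r)$. In the hard instances the bank sought has only the orders $Q-1$ and $Q$, so an uncertainty of one in each order is enough. The reduction also preserves uniqueness of solutions. Combined with [19] and a parsimonious reduction from SAT to Subset Sum, it shows that no polynomial-time method recovers every bank that is the unique shortest candidate, unless $\mathrm{NP}=\mathrm{RP}$. This covers the $\ell_1$ program of [1] with any weights computed from the data in polynomial time.

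## 4. NUMERICAL ILLUSTRATION

Table 1 evaluates (7) for $M=10$ filters and $Q=10$. The values are exact and hold on every graph with a diagonalizable shift.

| $K$ | $\ge19$ | 18 | 17 | 16 | 15 | 14 | 13 | 12 | 11 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $r$ | 1 | 2 | 2 | 2 | 2 | 2 | 3 | 4 | 5 | 10 |
| Candidates | 1 | 10 | 11 | 20 | 21 | 30 | 101 | 245 | 1751 | 48620 |

**Table 1:** Maximum number of candidates for $M=Q=10$.

The maximum over $k$ in (7) is needed. At $K=12$, the choice $k=3$ gives 245, whereas $k=r=4$ gives 220. The example also separates worst-case from generic recovery. Excluding all competition between candidates requires 19 frequencies. By Proposition 3, 12 frequencies already suffice to recover almost every bank with orders at most 10, since its total order is at most $100\le9\cdot12$.

## 5. CONCLUSIONS

For noise-free outputs and a common bound on the orders, we found the exact worst-case ambiguity caused by unknown filter orders. We also showed that, under ETH, selecting a shortest candidate has running-time exponent $\Theta(r)$. For generic coefficients, that selection needs at most one more frequency than known-order identification.

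The lower bounds are worst-case statements, and the constructions use linearly dependent filters when $M>k$. Whether selection is also hard for random banks near the threshold of Proposition 3 remains open, as does the stability of the listing algorithm under noise.

## 6. REFERENCES

[1] Y. Zhu, F. J. Iglesias, A. G. Marques, and S. Segarra, "Estimation of network processes via blind graph multi-filter identification," in *IEEE Int. Conf. on Acoustics, Speech and Signal Process.*, 2019.

[2] Y. Zhu, F. J. Iglesias, A. G. Marques, and S. Segarra, "Estimating network processes via blind identification of multiple graph filters," *IEEE Trans. Signal Process.*, vol. 68, 2020. arXiv:1909.12980.

[3] A. Sandryhaila and J. M. F. Moura, "Discrete signal processing on graphs," *IEEE Trans. Signal Process.*, vol. 61, no. 7, 2013.

[4] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, no. 12, 1995.

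[5] A. C. Antoulas, "Rational interpolation and the Euclidean algorithm," *Linear Algebra Appl.*, vol. 108, 1988.

[6] T. Cortadellas Benítez, C. D'Andrea, and E. Montoro, "Minimal solutions of the rational interpolation problem," arXiv:1808.02575, 2018.

[7] S. Khodadad and M. Monagan, "Fast rational function reconstruction," in *Proc. ISSAC*, 2006.

[8] Z. Olesh and A. Storjohann, "The vector rational function reconstruction problem," in *Computer Algebra 2006*, World Scientific, 2007.

[9] E. Guerrini, R. Lebreton, and I. Zappatore, "On the uniqueness of simultaneous rational function reconstruction," in *Proc. ISSAC*, 2020. arXiv:2002.08748.

[10] G. D. Forney, Jr., "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, 1975.

[11] A. W. M. Dress and W. Wenzel, "Valuated matroids," *Adv. Math.*, vol. 93, 1992.

[12] K. Mahler, "Perfect systems," *Compositio Math.*, vol. 19, 1968.

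[13] S. Friedland, "Inverse eigenvalue problems," *Linear Algebra Appl.*, vol. 17, 1977.

[14] R. Merris, "Degree maximal graphs are Laplacian integral," *Linear Algebra Appl.*, vol. 199, 1994.

[15] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[16] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2010.

[17] L. Khachiyan, "On the complexity of approximating extremal determinants in matrices," *J. Complexity*, vol. 11, 1995.

[18] J. Erickson, "New lower bounds for convex hull problems in odd dimensions," *SIAM J. Comput.*, vol. 28, 1999.

[19] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, 1986.
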